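# Loss of acceleration in the extragradient method for minimum-norm solutions of quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate of the self-adaptive inertial extragradient method of [1]. This method converges strongly to the minimum-norm solution $x^*$ of a variational inequality whose operator $F$ is quasimonotone, $L$-Lipschitz, weakly continuous and without zeros on the feasible set. We take anchoring weights of order $n^{-p}$ and inertial steps of size $O(n^{-2p})$, and measure the root-mean-square residual between iterations $n$ and $2n$. For $p\le1$ this residual is always $o(n^{-p/2})$. For $p<1$ it is $O(n^{-p})$ whenever $\kappa=L\|x^*\|/\|Fx^*\|<1/2$. For every $\kappa>1$ we construct a single problem in $\mathbb R^3$ on which it is at least $cn^{-p/2}/\log^2n$ infinitely often. This holds for all starting points and all $p\in(1/2,1]$, provided the step sizes settle at rate $O(n^{-p})$. The range $1/2\le\kappa\le1$ is left open.

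## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. We consider the variational inequality

$$\text{find }x\in C\text{ with }\langle Fx,y-x\rangle\ge0\quad\forall y\in C,\tag{1}$$

and its dual problem

$$\text{find }x\in C\text{ with }\langle Fy,y-x\rangle\ge0\quad\forall y\in C.\tag{2}$$

Write $S$ and $S_D$ for their solution sets. The set $S_D$ is closed and convex, and it lies in $S$ when $F$ is continuous. We measure the progress of a sequence $\{x_n\}$ by

$$r(x)=\|x-P_C(x-Fx)\|,\qquad \mathcal R_n=\Big(\frac1n\sum_{k=n}^{2n-1}r(x_k)^2\Big)^{1/2}.$$

The classical algorithm for (1) is the extragradient method of Korpelevich [13] and Antipin [2]. Projection methods for quasimonotone operators were developed by Ye and He [19] and by Liu and Yang [14]. If $F$ is Lipschitz and $S_D\neq\emptyset$, methods of extragradient type reach a residual of order $n^{-1/2}$ [5, 7]. Faster rates for quasimonotone operators were obtained in [17] under an additional growth condition.

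For monotone operators, pulling the iterates towards a fixed anchor, as in Halpern's iteration [11], has two benefits. It selects the solution nearest to the anchor, and it allows residuals of order $1/n$ [8, 20]. Other anchoring weights and the link with Tikhonov regularization are treated in [6, 16]. Comonotone operators are treated in [4], and error bounds in [3].

The paper [1] carries the first benefit over to quasimonotone operators. Its inertial method is anchored at the origin and converges strongly to $x^*=P_{S_D}(0)$, provided $F$ has no zero on $C$. It suggests anchoring weights proportional to $(n+1)^{-p}$ with $0<p\le1$, and gives no rate.

**Question.** Under the hypotheses of [1], does the anchor also accelerate the method?

We show that the answer depends on the ratio

$$\kappa=\frac{L\|x^*\|}{\|Fx^*\|},\tag{3}$$

which is finite because of the nonvanishing hypothesis. Assume that $F$ is quasimonotone on $H$ and that the inertial steps are $O(n^{-2p})$. Our results are the following.

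- Always $\mathcal R_n=o(n^{-p/2})$. If $x^*\ne0$, then also $\mathcal R_n\ge cn^{-p}$ (Theorem 3.1).
- If $p<1$ and $\kappa<1/2$, then $\mathcal R_n=O(n^{-p})$, with no growth condition or error bound (Theorem 3.2).
- For each $\kappa>1$ there is one problem in $\mathbb R^3$ on which $\mathcal R_n\ge cn^{-p/2}/\log^2n$ infinitely often (Theorem 3.3). This holds for every $p\in(1/2,1]$ and all starting points, provided the step sizes converge at rate $O(n^{-p})$.

The last statement is our main result. Its operator is a monotone operator multiplied by a scalar function that can be taken arbitrarily close to $1$. The factor slows a rotation on the side facing the origin. The anchor therefore acts longer on that side and, on average, pushes the iterates away from the solution. To our knowledge, this dependence of anchor acceleration on $\kappa$ has not been observed before.

Several tools are borrowed. Slow rotations give the lower bounds for the unanchored extragradient method in [10]. Lemma 2.3 is a quantitative, derivative-free form of the Jacobian condition for quasimonotonicity in [12]. The corrected slow curve in Section 3.3 is a standard device for slow passage through a Hopf bifurcation [15].

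Section 2 collects the preliminaries. Section 3 contains the algorithm and the three theorems, and Section 4 concludes.

## 2. Preliminaries

For $u\in C$, let $N_C(u)=\{v:\langle v,y-u\rangle\le0\ \forall y\in C\}$ and $Tu=Fu+N_C(u)$. Recall that $u=P_Cx$ if and only if $x-u\in N_C(u)$. Also,

$$\langle Fu,y-u\rangle\ge\langle g,y-u\rangle\qquad\forall u,y\in C,\ g\in Tu.\tag{4}$$

We write $t_+=\max\{t,0\}$.

**Definition 2.1.** The mapping $F$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in H$. It is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. It is *quasimonotone* if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$.

A monotone mapping multiplied by a positive function is pseudomonotone, and hence quasimonotone.

**Lemma 2.1** (see [9]). For $x\in H$ and $\tau>0$,
$$\min\{1,\tau\}\,r(x)\le\|x-P_C(x-\tau Fx)\|\le\max\{1,\tau\}\,r(x).$$

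**Lemma 2.2** ([18]). Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.

**Lemma 2.3.** Let $F$ be quasimonotone and $L$-Lipschitz on $H$. If $Fu\ne0$, then for every $y\in H$,
$$\langle Fy-Fu,y-u\rangle\ge-\frac{2L}{\|Fu\|}\,|\langle Fu,y-u\rangle|\,\|y-u\|.$$

*Proof.* Put $\nu=Fu/\|Fu\|$, $t=\langle y-u,\nu\rangle$ and $v=y-t\nu$, so that $\langle Fu,v-u\rangle=0$. Apply quasimonotonicity to $u$ and $v+\epsilon\nu$, and let $\epsilon\downarrow0$. This gives $\langle Fv-Fu,v-u\rangle\ge0$. Since $\|v-u\|\le\|y-u\|$,
$$\langle Fy-Fu,y-u\rangle\ge t\langle Fy-Fu,\nu\rangle+\langle Fy-Fv,v-u\rangle\ge-2L|t|\,\|y-u\|.\qquad\square$$

## 3. The Main Results

We recall the method of [1], run without a stopping test.

**Algorithm 3.1.** Choose $x_0,x_1\in H$, $\tau_1>0$, $\mu\in(0,1)$ and $\lambda\in(0,1/2]$. Choose $\theta_n\in(0,1)$, $\alpha_n\ge0$ and $\gamma_n\ge0$ with $\sum\gamma_n<\infty$. For $n\ge1$, compute

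$$\begin{aligned}
w_n&=x_n+\alpha_n(x_n-x_{n-1}),&y_n&=P_C(w_n-\tau_nFw_n),\\
z_n&=P_C(w_n-\tau_nFy_n),&x_{n+1}&=(1-\lambda)\theta_nx_n+\lambda z_n,
\end{aligned}$$

$$\tau_{n+1}=\min\Big\{\mu\frac{\|w_n-y_n\|}{\|Fw_n-Fy_n\|},\ \tau_n+\gamma_n\Big\}.$$

The quotient is read as $+\infty$ if $Fw_n=Fy_n$.

We use the following conditions.

**Condition 3.1.** $S_D\ne\emptyset$.

**Condition 3.2.** $F$ is quasimonotone and $L$-Lipschitz on $H$.

**Condition 3.3.** $F$ is sequentially weakly continuous on $C$ and has no zero in $C$.

**Condition 3.4.** For some $p\in(0,1]$, $\theta_n=1-(n+1)^{-p}$ and $\alpha_n\|x_n-x_{n-1}\|=O(n^{-2p})$.

Condition 3.4 holds for the parameters of [1, Remark 3.2] with $\epsilon_n=O(n^{-2p})$. Throughout, we put
$$x^*=P_{S_D}(0),\qquad R=\|x^*\|,\qquad\beta_n=(1-\lambda)(1-\theta_n).$$
Thus $(1-\lambda)\theta_n+\lambda=1-\beta_n$ and $\|w_n-x_n\|=O(\beta_n^2)$. Constants may depend on the problem and on the run of the algorithm, but not on $n$.

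**Remark 3.1.** The proof in [1] uses quasimonotonicity on $H$, although its Condition 3.4 asks for it only on $C$. The stronger form is needed. Take $C=\mathbb R\times\{1\}$ and $F(t,s)=(\min\{|t|,1\}(t-1),\,1)$. This mapping is Lipschitz, has no zero and is quasimonotone on $C$, and $S_D=\{(1,1)\}$. Yet from $x_0=x_1=0$, the first coordinate of $x_n$ is always $0$.

### 3.1. General bounds

Put $D_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2$.

**Lemma 3.1** (cf. [1, 14]). Under Conditions 3.2 and 3.4, the following hold.

(i) $\sum|\tau_{n+1}-\tau_n|<\infty$ and $\tau_n\to\tau>0$.

(ii) With $c_0=(1-\mu)/2$, for all large $n$ and all $u\in C$,
$$\|z_n-u\|^2\le\|w_n-u\|^2-c_0D_n-2\tau_n\langle Fy_n,y_n-u\rangle.\tag{5}$$

(iii) $r(x_n)=O(\sqrt{D_n}+\beta_n^2)$ and $\sqrt{D_n}=O(r(x_n)+\beta_n^2)$.

*Proof.* Part (i) follows from $\tau_n\ge\min\{\tau_1,\mu/L\}$ and $\tau_{n+1}-\tau_n\le\gamma_n$.

The two projections give
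$$\|z_n-u\|^2\le\|w_n-u\|^2-\|w_n-z_n\|^2-2\tau_n\langle Fy_n,z_n-u\rangle,$$
$$-\|w_n-z_n\|^2=-D_n+2\langle w_n-y_n,z_n-y_n\rangle\le-D_n+2\tau_n\langle Fw_n,z_n-y_n\rangle.$$
The step size rule gives $2\tau_n\langle Fw_n-Fy_n,z_n-y_n\rangle\le\mu(\tau_n/\tau_{n+1})D_n$. Combining these inequalities proves (ii).

Part (iii) follows from Lemma 2.1, the Lipschitz continuity of $r$, and $\|z_n-y_n\|\le\tau_nL\|w_n-y_n\|$. $\square$

The next lemma adapts the argument of [1, Lemma 3.2].

**Lemma 3.2.** Assume Conditions 3.1–3.3. For all $K,\epsilon>0$ there is $\eta>0$ such that
$$u\in C,\quad\|u\|\le K,\quad g\in Tu,\quad\|g\|\le\eta\quad\Longrightarrow\quad\langle x^*,x^*-u\rangle\le\epsilon.$$

*Proof.* Otherwise there are $u_k\rightharpoonup\bar u\in C$ and $g_k\in Tu_k$ with $g_k\to0$ and $\langle x^*,x^*-\bar u\rangle\ge\epsilon$. Condition 3.3 gives $\liminf\|Fu_k\|>0$.

Fix $y\in C$. By (4), there are $\epsilon_k\to0$ with $\langle Fu_k,y-u_k\rangle>-\epsilon_k$. The points $v_k=y+\epsilon_kFu_k/\|Fu_k\|^2$ converge strongly to $y$ and satisfy $\langle Fu_k,v_k-u_k\rangle>0$. Hence $\langle Fv_k,v_k-u_k\rangle\ge0$, and in the limit $\langle Fy,y-\bar u\rangle\ge0$.

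Thus $\bar u\in S_D$. Since $x^*=P_{S_D}(0)$, we get $\langle x^*,x^*-\bar u\rangle\le0$, a contradiction. $\square$

**Theorem 3.1.** Under Conditions 3.1–3.4, $x_n\to x^*$ and $\mathcal R_n=o(n^{-p/2})$. If $x^*\ne0$, then $\liminf n^p\mathcal R_n>0$.

*Proof.* The convergence is due to [1]. We reprove it because we need inequality (6) below.

Put $e_n=\|x_n-x^*\|$. By (5) with $u=x^*$, we have $e_{n+1}\le(1-\beta_n)e_n+O(\beta_n)$, so $\{x_n\}$ is bounded. By convexity and (5), for large $n$,
$$\begin{aligned}e_{n+1}^2&\le(1-\lambda)\|\theta_nx_n-x^*\|^2+\lambda\|z_n-x^*\|^2\\
&\le(1-\beta_n)e_n^2+2\beta_n\langle x^*,x^*-x_n\rangle-\lambda c_0D_n+O(\beta_n^2).\end{aligned}\tag{6}$$

Let $b_n=2\langle x^*,x^*-x_n\rangle-\lambda c_0D_n/\beta_n$. Along any subsequence with $b_n\ge0$, we have $D_n\to0$. Along it, both $x_n-y_n$ and $(w_n-y_n)/\tau_n+Fy_n-Fw_n\in Ty_n$ tend to zero. So $\limsup b_n\le0$ by Lemma 3.2, and $e_n\to0$ by Lemma 2.2.

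Summing (6) now gives $\sum_{k=n}^{2n-1}D_k=o(n^{1-p})$. By Lemma 3.1(iii), $\mathcal R_n=o(n^{-p/2})$.

Finally, sum the identity
$$\beta_kx_k=x_k-x_{k+1}+\lambda(z_k-x_k)$$
over $n\le k<2n$. If $x^*\ne0$, the left side has norm at least $cn^{1-p}$ for large $n$. The right side has norm $O(n\mathcal R_n)+o(n^{1-p})$ by Lemma 3.1(iii). $\square$

Since $x^*=P_C(x^*-\tau_nFx^*)$, we also have $w_n\to x^*$ and $y_n\to x^*$.

### 3.2. Acceleration for $\kappa<1/2$

**Theorem 3.2.** Assume Conditions 3.1–3.4 with $p<1$. If $\kappa<1/2$, or if $F$ is monotone, then $\mathcal R_n=O(n^{-p})$.

*Proof.* We compare $\{x_n\}$ with a slowly moving solution of an implicit scheme.

**Claim 1.** There are $\delta>0$ and $\Lambda\ge0$ with $\vartheta:=\Lambda(R+3\delta)<1$ such that
$$\langle Fy-g,y-u\rangle\ge-\Lambda\|g\|\,\|y-u\|^2\tag{7}$$
whenever $u,y\in C$, $g\in Tu$, $\|u-x^*\|\le2\delta$ and $\|y-u\|\le3\delta$.

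If $F$ is monotone, take $\Lambda=0$ and use (4). Otherwise take $\Lambda=2L/(\|Fx^*\|-2L\delta)$. Since $\kappa<1/2$, we have $\vartheta<1$ for small $\delta$. Lemma 2.3 gives
$$\langle Fy,y-u\rangle\ge t-\Lambda\|y-u\|\,|t|,\qquad t=\langle Fu,y-u\rangle.$$
The right side is nondecreasing in $t$, because $\Lambda\|y-u\|\le1$. By (4) we may replace $t$ with $\langle g,y-u\rangle$, which yields (7).

Now choose an integer $J$ with $\lambda\tau_n/J\le1/(2L)$ for all $n$. For $nJ<i\le(n+1)J$, put
$$t_i=\frac{\lambda\tau_n}J,\qquad\varepsilon_i=\frac{\beta_n}{\lambda\tau_n}.$$
Then $\inf t_i>0$, $\varepsilon_i\to0$ and $\sum t_i\varepsilon_i=\infty$. Since $p<1$, Lemma 3.1(i) gives
$$|\varepsilon_{i-1}/\varepsilon_i-1|\le o(\varepsilon_i)+\pi_i,\qquad\pi_i\ge0,\quad\sum\pi_i<\infty.\tag{8}$$

**Claim 2.** There are $u_i\in C$ and $g_i\in Tu_i$ such that, for all large $i$,
$$u_i=u_{i-1}-t_i(g_i+\varepsilon_iu_i),\qquad\|u_i-x^*\|\le2\delta,\qquad\|g_i\|\le(R+3\delta)\varepsilon_i.\tag{9}$$

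We start with the anchor at $x^*$ and move it slowly to the origin. Put $c=(1-\vartheta)/2$ and choose $\eta>0$ with $\eta R\le c\delta/4$. For a large index $i_0$, set $u_{i_0}=x^*$, $g_{i_0}=v_{i_0}=0$ and $s_{i_0}=1$.

For $i>i_0$, put $s_i=(s_{i-1}-\eta t_i\varepsilon_i)_+$ and let $u_i$ be the fixed point of the contraction
$$u\mapsto P_C\Big(\frac{u_{i-1}+t_i\varepsilon_is_ix^*-t_iFu}{1+t_i\varepsilon_i}\Big).$$
Then, for some $g_i\in Tu_i$,
$$v_i:=(u_{i-1}-u_i)/t_i=g_i+\varepsilon_i(u_i-s_ix^*).$$
As $s_i=0$ eventually, the recursion in (9) holds for large $i$.

Put $V_i=\|v_i\|/\varepsilon_i$. We first show that $V_i\le\delta$ implies the two bounds in (9). By (2) and (4), $\langle g_i,u_i-x^*\rangle\ge0$. Therefore
$$\|u_i-x^*\|^2\le\delta\|u_i-x^*\|+(1-s_i)\langle x^*,x^*-u_i\rangle,\qquad\|g_i\|\le(\delta+\|u_i-x^*\|+R)\varepsilon_i.$$
So $\|u_i-x^*\|\le R+\delta$ and $\|g_i\|\le2(R+\delta)\varepsilon_i$. If $i_0$ is large, Lemma 3.2 then gives $\langle x^*,x^*-u_i\rangle\le2\delta^2$. Substituting this back proves both bounds.

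It remains to prove $V_i\le\delta$ by induction. Suppose it holds up to $i-1$, and put
$$\Delta=u_i-u_{i-1}=-t_iv_i,\qquad\tilde v=g_{i-1}+\varepsilon_i(u_{i-1}-s_ix^*).$$
Then $v_i-\tilde v=g_i-g_{i-1}+\varepsilon_i\Delta$. By (4), $\langle g_i-g_{i-1},\Delta\rangle\ge-L\|\Delta\|^2$, and so $\|v_i\|\le2\|\tilde v\|$. In particular $\|\Delta\|\le3\delta$ if $i_0$ is large.

We may therefore use (7). Together with (4), it gives
$$\langle g_i-g_{i-1},\Delta\rangle\ge\langle Fu_i-g_{i-1},\Delta\rangle\ge-\vartheta\varepsilon_{i-1}\|\Delta\|^2\ge-(1-c)\varepsilon_i\|\Delta\|^2.$$
Hence $(1+ct_i\varepsilon_i)\|v_i\|\le\|\tilde v\|$. Moreover,
$$\frac{\tilde v}{\varepsilon_i}=\frac{v_{i-1}}{\varepsilon_{i-1}}+\Big(\frac1{\varepsilon_i}-\frac1{\varepsilon_{i-1}}\Big)g_{i-1}+(s_{i-1}-s_i)x^*.$$
By (8), if $i_0$ is large,
$$(1+ct_i\varepsilon_i)V_i\le V_{i-1}+\tfrac\delta2ct_i\varepsilon_i+(R+3\delta)\pi_i.$$
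Since $V_{i_0}=0$, it follows that $V_i\le\delta/2+(R+3\delta)\sum_{l>i_0}\pi_l\le\delta$.

**Claim 3.** Put $U_n=u_{nJ}$ and $e_n=\|x_n-U_n\|$. There is $c_1>0$ such that, for large $n$,
$$e_{n+1}^2\le(1-c_1\beta_n)e_n^2-c_1D_n+O(\beta_n^2).\tag{10}$$

Let $nJ<i\le(n+1)J$. By (9), both $g_i$ and $u_i-U_n$ are $O(\beta_n)$. Apply (5) and (7) with $u=u_i$:
$$\|z_n+\tau_ng_i-u_i\|^2\le\|w_n-u_i\|^2-c_0D_n+\frac{2\vartheta\beta_n}\lambda\|y_n-u_i\|^2+2\tau_n\langle g_i,z_n-y_n\rangle+\tau_n^2\|g_i\|^2.$$
Replacing $u_i$ by $U_n$ in the first two squares adds $2\langle z_n+\tau_ng_i-w_n,u_i-U_n\rangle$ to the right side. This term and the last two terms above are $O(\beta_n\sqrt{D_n}+\beta_n^2)$. Also, $\|y_n-u_i\|\le e_n+\sqrt{D_n}+O(\beta_n)$.

Fix $\vartheta'\in(\vartheta,1)$. Young's inequality gives, for large $n$,
$$\|z_n+\tau_ng_i-U_n\|^2\le\Big(1+\frac{2\vartheta'\beta_n}\lambda\Big)e_n^2-\frac{c_0}2D_n+O(\beta_n^2).$$
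Summing the recursion in (9) over the $J$ values of $i$, we find
$$x_{n+1}-U_{n+1}=(1-\lambda)\theta_n(x_n-U_n)+\frac\lambda J\sum_i(z_n+\tau_ng_i-U_n)+O(\beta_n^2).$$
The weights on the right add up to $1-\beta_n$, and all the vectors are bounded. By convexity,
$$e_{n+1}^2\le(1-\beta_n)\Big[(1-\beta_n+2\vartheta'\beta_n)e_n^2-\frac{\lambda c_0}2D_n\Big]+O(\beta_n^2),$$
which implies (10).

Since $p<1$, we have $\beta_{n+1}/\beta_n=1-o(\beta_n)$. Induction in (10) then gives $e_n^2=O(\beta_n)$. Summing (10), we obtain
$$\sum_{k=n}^{2n-1}D_k=O(\beta_n+n\beta_n^2)=O(n\beta_n^2).$$
Lemma 3.1(iii) completes the proof. $\square$

### 3.3. Loss of acceleration for $\kappa>1$

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, write its points as $x=(1+\zeta,s)$, and put
$$C=\{s\ge0\},\qquad x^*=(1,0).$$

We begin with a rotation that is switched off on a small disc. For $0<\rho\le1$ and $t=|\zeta|$, define $B_\rho0=0$ and
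$$B_\rho\zeta=\big(\phi(t)+i\psi(t)\big)\frac\zeta t,\qquad\phi(t)=\min\big\{(t-\rho)_+,\sqrt{\rho(t-\rho)_+}\big\},\qquad\psi(t)=(t-2\rho)_+.$$

**Lemma 3.3.** The mapping $B_\rho$ is monotone and $2$-Lipschitz, and it vanishes for $|\zeta|\le\rho$. Moreover,
$$\langle B_\rho\zeta,\zeta\rangle\ge\rho(|\zeta|-\rho)_+\ \text{ for all }\zeta,\qquad|B_\rho\zeta-i\zeta|\le3\sqrt\rho\ \text{ for }|\zeta|\le1.$$

*Proof.* The mapping is continuous. Off the circles $t=\rho$ and $t=2\rho$, its Jacobian in the polar frame is
$$\begin{pmatrix}\phi'&-\psi/t\\\psi'&\phi/t\end{pmatrix},$$
with entries in $[-1,1]$. For $t<2\rho$ this matrix is diagonal and nonnegative. For $t>2\rho$, its symmetric part has positive diagonal and determinant $\rho/(2t)-\rho^2/(4t^2)>0$. This proves monotonicity and the Lipschitz bound.

The two inequalities follow from $t\phi(t)\ge\rho(t-\rho)_+$, $\phi(t)\le\sqrt{\rho t}$ and $|\psi(t)-t|\le2\rho$. $\square$

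Given $\kappa>1$, fix $a\in(1,\kappa)$ and a small $\delta>0$. Set
$$\rho_1=\delta,\qquad\omega_j=e^{-1/\rho_j},\qquad\rho_{j+1}=\omega_j^2,\qquad A=\sum_{j\ge1}\omega_jB_{\rho_{j+1}}.$$
For small $\delta$, both sequences decrease to $0$ faster than geometrically, and $A$ is monotone and $\delta$-Lipschitz. Define
$$\chi(x)=\max\{-\delta^2,\min\{\operatorname{Re}\zeta,\delta^2\}\}\cdot\min\{1,(2-\|x-x^*\|/\delta)_+\},$$
$$Mx=(A\zeta+as,\ 1-a\operatorname{Re}\zeta),\qquad Fx=(1+2a\chi(x))\,Mx.\tag{11}$$

**Lemma 3.4.** For small $\delta$, the mapping $F$ is pseudomonotone and $\kappa$-Lipschitz on $\mathbb R^3$. It has no zero in $C$, and $S=S_D=\{x^*\}$. Also $\|x^*\|=\|Fx^*\|=1$. Hence Conditions 3.1–3.3 hold with $L=\kappa$, and the ratio (3) equals $\kappa$.

*Proof.* The mapping $M$ is monotone, since its linear part is skew. As $|\chi|\le\delta^2$, the factor $1+2a\chi$ is positive, so $F$ is pseudomonotone.

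For $x\in C\setminus\{x^*\}$, Lemma 3.3 gives
$$\langle Mx,x-x^*\rangle=\langle A\zeta,\zeta\rangle+s>0.$$
Together with $Fx^*=(0,1)$, this proves the statements on zeros and solutions.

On the support of $\chi$ we have $Mx=(0,1)+O(\delta)$. Almost everywhere, $\nabla\chi=(t,0)+O(\delta)$ for some $t=t(x)\in[0,1]$. The derivative of $F$ is therefore almost everywhere within $O(\delta)$ of a map
$$(\xi,\varsigma)\mapsto\big(a\varsigma,\ (2t-1)a\operatorname{Re}\xi\big),$$
whose norm is $a$. Since $F$ is locally Lipschitz and $a<\kappa$, it is $\kappa$-Lipschitz for small $\delta$. $\square$

**Theorem 3.3.** Let $\kappa>1$, and let $C$ and $F$ be as above. Run Algorithm 3.1 from any $x_0,x_1\in\mathbb R^3$. Assume Condition 3.4 with $1/2<p\le1$, and assume that
$$\tau_n-\tau=O(n^{-p}),\qquad\text{where }\tau=\lim\tau_n.\tag{12}$$
Then there are $c>0$ and integers $N_j\to\infty$ such that
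$$r(x_N)\ge\frac c{N^{p/2}\log^2N}\qquad\text{for all }N_j\le N\le2N_j.$$
In particular, $\limsup n^{p/2}(\log n)^2\,\mathcal R_n>0$.

**Remark 3.2.** Assumption (12) holds if $\gamma_n=O(n^{-2})$ and $\tau_1+\sum\gamma_n\le\mu/L$, because then $\tau_{n+1}=\tau_n+\gamma_n$. For given parameters, the second requirement can be met by multiplying $F$ by a small constant. This only rescales the step sizes and leaves $\kappa$ unchanged.

*Proof of Theorem 3.3.* Write $x_n=(1+\zeta_n,s_n)$, and put
$$\Gamma(\zeta)=1+2a\operatorname{Re}\zeta,\qquad G\zeta=\Gamma(\zeta)A\zeta,\qquad q(\zeta)=\operatorname{Re}\zeta+|\zeta|^2.$$

By Theorem 3.1, $x_n$, $w_n$ and $y_n$ tend to $x^*$. So the last coordinates of $w_n-\tau_nFw_n$ and $w_n-\tau_nFy_n$ tend to $-\tau$. For large $n$, the points $y_n$ and $z_n$ therefore lie in the plane $s=0$, and $s_{n+1}=(1-\lambda)\theta_ns_n$ decays geometrically. Writing $y_n=(1+\hat\zeta_n,0)$, we obtain
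$$\begin{aligned}\hat\zeta_n&=\zeta_n-\tau_nG\zeta_n+O(\beta_n^2),\\
\zeta_{n+1}&=\zeta_n-\beta_n(1+\zeta_n)-\lambda\tau_nG\hat\zeta_n+O(\beta_n^2).\end{aligned}\tag{13}$$
The Lipschitz constant of $G$ on a disc about $0$ tends to zero with the radius. We may thus work on a disc where $\tau_n\operatorname{Lip}(G)\le1/2$ for all $n$.

Fix a large $j$ and put
$$\rho=\rho_j,\qquad\omega=\omega_j,\qquad h=\lambda\tau\omega.$$
From now on, implied constants are independent of $j$ and $n$, and $o(\cdot)$ refers to $j\to\infty$. Since $\rho=1/\log(1/\omega)$, every positive power of $h$ is eventually smaller than any given power of $\rho$.

On the disc $|\zeta|\le\rho$, the terms of $A$ with index less than $j$ vanish, and those with index greater than $j$ sum to $O(h^2)$. Lemma 3.3 gives
$$G\zeta=i\omega\Gamma(\zeta)\zeta+O(h^2)\qquad(|\zeta|\le\rho).\tag{14}$$

Let $n_*$ be the first index with $\beta_n\le2\rho h$. Then $n_*\ge1/h$, and $\beta_n=O(h)$ for $n\ge n_*/4$.

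The plan is as follows. Inside the disc, a slow curve leads towards $0$ and repels nearby orbits. An orbit that ends up near $0$ must have followed this curve very closely ever since it entered the disc. The damping outside the disc makes such an entry impossible.

**Claim 1.** Put $E_n=|\zeta_n|^2-\rho^2$. For $n\ge n_*/2$,
$$E_{n+1}\le E_n-\rho^2(E_n)_+-2\beta_nq(\zeta_n)+O(h^2),\tag{15}$$
$$|\zeta_{n+1}-\zeta_n|=O(h\rho^{-3}).\tag{16}$$

Let $n\ge n_*/4$. By (13), $|G\hat\zeta_n-G\zeta_n|\le\frac12|G\zeta_n|+O(h^2)$. Hence $2\langle G\hat\zeta_n,G\zeta_n\rangle\ge|G\hat\zeta_n|^2-O(h^2)$. Since $\lambda\le1/2$, we also have
$$|\zeta_{n+1}-\zeta_n|^2\le\lambda\tau_n^2|G\hat\zeta_n|^2+O(h^2).$$
Expand $|\zeta_{n+1}|^2$, and substitute $\zeta_n=\hat\zeta_n+\tau_nG\zeta_n+O(h^2)$ in the term $\langle G\hat\zeta_n,\zeta_n\rangle$. The terms in $|G\hat\zeta_n|^2$ cancel, leaving
$$E_{n+1}\le E_n-2\beta_nq(\zeta_n)-2\lambda\tau_n\langle G\hat\zeta_n,\hat\zeta_n\rangle+O(h^2).$$

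Put $d(\zeta)=(|\zeta|-\rho)_+$. The term of $A$ with index $j-1$ is $\sqrt\rho\,B_\rho$, so Lemma 3.3 gives
$$\langle G\hat\zeta_n,\hat\zeta_n\rangle\ge\tfrac12\rho^{3/2}d(\hat\zeta_n).$$
If $|\zeta_n|>\rho$, compare $G\zeta_n$ with $G(\rho\zeta_n/|\zeta_n|)$. By (14), the radial component of $\tau_nG\zeta_n$ is at most $\frac12d(\zeta_n)+O(h^2)$. Thus, in all cases,
$$d(\hat\zeta_n)\ge\tfrac12d(\zeta_n)-O(h^2)\ge\tfrac12(E_n)_+-O(h^2).$$
As $\rho^2=o(\rho^{3/2})$, this proves (15) for all $n\ge n_*/4$.

In particular, $(E_{n+1})_+\le(1-\rho^2)(E_n)_++O(h)$. Iterating from $n_*/4$ gives $(E_n)_+=O(h\rho^{-2})$ for $n\ge n_*/2$. Then $d(\zeta_n)=O(h\rho^{-3})$. By (14), the same bound holds for $G\zeta_n$ and $G\hat\zeta_n$, and (16) follows from (13).

Next, put
$$b_n=\frac{\beta_n}h,\qquad\sigma_n=\frac p{h(n+1)},\qquad f(\zeta,b)=-i\Gamma(\zeta)\zeta-b(1+\zeta).$$
For $n\ge n_*$ we have $\sigma_n\le2b_n\le4\rho$.

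**Claim 2.** There are $\varphi_n\in\mathbb C$, $n\ge n_*$, such that
$$\varphi_n=ib_n+O(b_n^2),\qquad q(\varphi_n)=\sigma_nb_n(1+O(\rho)),\tag{17}$$
$$\varphi_{n+1}=\varphi_n+hf(\varphi_n,b_n)+O(\beta_n\sigma_n^3+h^2).\tag{18}$$

Regard $n$ as a real variable. For every smooth function $\Phi(b,\sigma)$,
$$\frac d{dn}\Phi(b_n,\sigma_n)=h\,(\mathcal D\Phi)(b_n,\sigma_n),\qquad\mathcal D=-\sigma b\,\partial_b-\frac{\sigma^2}p\,\partial_\sigma.$$
The derivative of $f(\cdot,0)$ at $0$ is multiplication by $-i$. By the implicit function theorem, there is a smooth $\Psi$ near $(0,0)$ with $\Psi(0,0)=0$ and $f(\Psi(v,b),b)=v$. Define
$$\Phi_0=\Psi(0,b)=ib+O(b^2),\qquad\Phi_1=\Psi(\mathcal D\Phi_0,b),\qquad\Phi_2=\Psi(\mathcal D\Phi_1,b).$$
These functions do not depend on $j$.

Let $\mathcal I_k$ be the class of functions of the form $b\sigma^k$ times a smooth function. Then $\mathcal D\mathcal I_k\subset\mathcal I_{k+1}$ and $\mathcal D\Phi_0\in\mathcal I_1$. The difference $\Psi(v,b)-\Psi(v',b)$ is a smooth real matrix applied to $v-v'$. Hence $\Phi_1-\Phi_0\in\mathcal I_1$ and $\Phi_2-\Phi_1\in\mathcal I_2$. For $0\le\sigma\le2b$, it follows that
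$$\Phi_2=ib+O(b^2),\qquad f(\Phi_2,b)=\mathcal D\Phi_1=-i\sigma b+O(\sigma b^2),$$
$$\mathcal D\Phi_2-f(\Phi_2,b)=\mathcal D(\Phi_2-\Phi_1)=O(b\sigma^3).$$

Take $\varphi_n=\Phi_2(b_n,\sigma_n)$. Taylor's formula gives (18). The identity $\langle f(\zeta,b),\zeta\rangle=-b\,q(\zeta)$ gives the second part of (17).

**Claim 3.** Put $\xi_n=\zeta_n-\varphi_n$ and $c_2=(a-1)/2>0$. If $n_*\le n\le n'$ and $|\zeta_l|<\rho$ for all $n\le l\le n'$, then
$$|\xi_n|\le(1+O(\rho))\,|\xi_{n'}|\prod_{l=n}^{n'-1}(1+c_2\beta_l)^{-1}+O\Big(\sigma_n^3+\frac{h^2}{\beta_{n'}}\Big).\tag{19}$$

For such $l$, (13) and (14) give $|\hat\zeta_l|\le\rho+O(h^2)$ and $\hat\zeta_l-\zeta_l=O(h)$. Hence $G\hat\zeta_l=i\omega\Gamma(\zeta_l)\zeta_l+O(h^2)$. By (12), $\tau_l-\tau=O(h)$, and so
$$\zeta_{l+1}=\zeta_l+hf(\zeta_l,b_l)+O(h^2).$$
With $\Gamma_l=\Gamma(\zeta_l)$, we have the exact identity
$$f(\zeta_l,b_l)-f(\varphi_l,b_l)=-i\Gamma_l\xi_l-ia\varphi_l(\xi_l+\bar\xi_l)-b_l\xi_l.$$
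Using (17) and (18), we obtain
$$\xi_{l+1}=\big(1+(a-1)\beta_l-ih\Gamma_l\big)\xi_l+a\beta_l\bar\xi_l+O(\rho\beta_l|\xi_l|+\beta_l\sigma_l^3+h^2).$$

To remove the conjugate term, put $\eta_l=\xi_l+\frac{ia}2b_l\bar\xi_l$. Then $|\eta_l|=(1+O(\rho))|\xi_l|$. Since $b_l=O(\rho)$ and $b_{l+1}-b_l=O(\rho\beta_l)$, substitution gives
$$\eta_{l+1}=\big(1+(a-1)\beta_l-ih\Gamma_l\big)\eta_l+a\beta_l(1-\Gamma_l)\bar\xi_l+O(\rho\beta_l|\xi_l|+\beta_l\sigma_l^3+h^2).$$
The middle term is absorbed by the error, because $1-\Gamma_l=O(\rho)$. The coefficient of $\eta_l$ has modulus at least $1+(a-1)\beta_l$. For large $j$, therefore,
$$|\eta_{l+1}|\ge(1+c_2\beta_l)|\eta_l|-c_2K\beta_l,\qquad K=O(\sigma_n^3+h^2/\beta_{n'}).$$
Equivalently, $|\eta_{l+1}|-K\ge(1+c_2\beta_l)(|\eta_l|-K)$. Iterating proves (19).

**Claim 4.** If $h^2/\rho^2\le\beta_N\le4h^2/\rho^2$, then $|\zeta_N|\ge\rho/2$.

Suppose that $|\zeta_N|<\rho/2$. Let $n_0\ge n_*$ be the least index such that $|\zeta_l|<\rho$ for all $n_0\le l\le N$. Since $\varphi_N=o(\rho)$, inequality (19) with $n'=N$ gives
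$$|\xi_{n_0}|\le\rho/2+o(\rho).$$
As $|\varphi_{n_*}|=2\rho+o(\rho)$, we must have $n_0>n_*$. By the minimality of $n_0$,
$$E_{n_0-1}\ge0.\tag{20}$$
By (16), $|\zeta_{n_0}|=\rho-o(\rho)$, and then $\rho/3\le b_{n_0}\le2\rho$ by (17). Consequently
$$n_0\asymp(\rho h)^{-1/p},\qquad\epsilon:=\sigma_{n_0}b_{n_0}\asymp\rho^{1+1/p}h^{1/p-1}.$$

We now sharpen the estimate of $\xi_{n_0}$. Since $p>1/2$, we can fix $\nu$ with $1/p-1<\nu<1$, and then $h^\nu=o(\epsilon)$. Let $n'$ be the last index with $\beta_{n'}\ge h^{2-\nu}$. Then $n_0<n'<N$ and $n'/n_0\ge h^{-(1-\nu)/2}$.

Apply (19) on $[n_0,n']$. Its error terms satisfy
$$\sigma_{n_0}^3=O(\rho\epsilon),\qquad h^2/\beta_{n'}\le h^\nu=o(\epsilon).$$
The product in (19) is also $o(\epsilon)$:

- If $p=1$, it is bounded by a positive power of $h$, whereas $\epsilon\asymp\rho^2$.
- If $p<1$, it is at most $\exp(-c_3n_0^{1-p})=o(h)$ for some $c_3>0$.

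Thus $\xi_{n_0}=o(\epsilon)$, and (17) gives $q(\zeta_{n_0})=(1+o(1))\epsilon$.

Put $k=\lceil\rho^{-4}\rceil$, so that $n_0-k\ge n_*/2$. For $n_0-k\le n\le n_0$, (16) gives $|\zeta_n-\zeta_{n_0}|=O(h\rho^{-7})=o(\epsilon)$. Hence $2\beta_nq(\zeta_n)\ge\rho h\epsilon/3$ for these $n$. Since $h^2=o(\rho h\epsilon)$, inequality (15) yields
$$E_{n+1}\le E_n-\rho^2(E_n)_+-2h^2\qquad(n_0-k\le n\le n_0).$$
It follows that $(E_{n_0-2})_+\le(1-\rho^2)^{k-2}=O(\omega^{1/\rho})$, which is at most $h^2$ for large $j$. One more step gives $E_{n_0-1}\le-h^2$, contradicting (20).

**Claim 5.** The lower bound of the theorem holds.

The indices $N$ in Claim 4 contain an interval $[N_j,2N_j]$ with $N_j\to\infty$. The angular components of all the terms of $A$ have the same sign. So, for these $N$,
$$|A\zeta_N|\ge\omega(|\zeta_N|-2\omega^2)\ge\omega\rho/3.$$
The projection $P_C$ does not change the complex coordinate, and $s_N=O(\beta_N^2)$. Therefore
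$$r(x_N)\ge\Gamma(\zeta_N)\,|A\zeta_N+as_N|\ge\omega\rho/4.$$
Finally, $\omega\rho\asymp\rho^2\sqrt{\beta_N}$ and $\rho\asymp1/\log N$. $\square$

**Remark 3.3.**

1. On the problem (11), and under (12), no exponent $p\in(0,1]$ gives $\mathcal R_n=O(n^{-1/2-\epsilon})$ for any $\epsilon>0$. For $p>1/2$ this follows from Theorem 3.3, and for $p\le1/2$ from the lower bound in Theorem 3.1. By comparison, (5) shows that the plain extragradient method with step $\mu/L$ has $\sum r(x_n)^2<\infty$, and so $\mathcal R_n=o(n^{-1/2})$.

2. Let $1/2<p<1$. The monotone operator $M$ in (11) has the same solution and the same directions as $F$, and $\|Fx-Mx\|\le2a\delta^2\|Mx\|$. By Theorems 3.1 and 3.2, it gives $\mathcal R_n\asymp n^{-p}$. A scalar factor arbitrarily close to $1$ therefore halves the exponent.

3. Translate the problem (11) so that its solution becomes $tx^*$, where $0<t<1/(2\kappa)$. Theorem 3.2 then applies for $p<1$. The same problem is thus solved at the fast or the slow rate according to the position of the origin.

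## 4. Conclusions

Under Conditions 3.1–3.4, the strong convergence theorem of [1] can be supplemented by the rate $\mathcal R_n=o(n^{-p/2})$. For $1/2<p\le1$ this exponent cannot be improved, even for a pseudomonotone operator on $\mathbb R^3$, a half-space constraint and a unique solution.

For $1/2<p<1$, the worst-case exponent is $p$ when $0<\kappa<1/2$ and $p/2$ when $\kappa>1$. We have not determined the rate for $1/2\le\kappa\le1$, and the accelerated bound is not claimed for $p=1$.
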